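# Gradient Boosting versus Optimal Rule Ensembles: The Worst-Case Risk Gap for Bounded Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Le Bodic and Boley showed that, for squared loss and targets in $[-1,1]$, the worst-case gap between the risks of $k$ boosted rules and the best $k$ rules is at least $1/2-1/(4k-2)$. Their experiments suggested that this bound is tight. We prove that the worst-case gap is $1-2^{-\Theta(k)}$, where $1$ is the trivial maximum. The lower bound uses only the labels $\pm1$, and the upper bound holds in every dimension. With $d\ge2$ input variables, the gap is $1-(1+k/d)^{-\Theta(d)}$. For two variables we determine the exact exponent: the gap falls short of $1$ by $k^{-5/6}$, up to a polylogarithmic factor. The earlier bound is not tight for any $k\ge2$, although we show that it is exact for idealized boosting on noise-free data with one input variable.

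**Keywords:** Gradient boosting · Approximation gap · Additive model · Rule learning · Discrepancy

## 1 Introduction

An additive rule ensemble is easy to interpret only if it is short. Gradient boosting [7] builds such an ensemble one rule at a time and never replaces a condition that it has chosen. The cost of this commitment is the approximation gap: the risk after $k$ rounds minus the risk of the best ensemble of $k$ rules.

Known guarantees for greedy selection depend on spectral properties of the dictionary [5] or on the coefficient norm of a good model [3]. For general real dictionaries, forward selection can fail even on a combination of two elements [6]. For rules, a five-point example separates different boosting objectives [13]. The closest work is by Yang, Le Bodic and Boley [12]. They obtain the lower bound $1/2-1/(4k-2)$ from alternating one-dimensional data with targets in $[-1,1]$, give empirical evidence of tightness, and leave upper bounds open. A related literature uses discrepancy to study which labelings simple weak learners can express [1,4]. Our labelings must have low discrepancy and also be exact sums of few rules.

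We determine the order of the gap for this target range. Write $\Gamma_{k,d}$ for the worst case with $d$ input variables, and $\Gamma_k$ for the worst case over all dimensions. For $k,d\ge2$ and absolute constants $c,C>0$, we prove

$$
\begin{aligned}
\tfrac34\,4^{-k}&\;\le\;1-\Gamma_k\;\le\;500\,k^3(3/4)^{k/2},\\
c\,k^{-5/6}&\;\le\;1-\Gamma_{k,2}\;\le\;C\,k^{-5/6}(\log k)^{11/6},\\
(1+k/d)^{-6d}&\;\le\;1-\Gamma_{k,d}\;\le\;(1+k/d)^{-cd}.
\end{aligned}
$$

Thus $k$ rules can explain almost all of a binary target while $k$ rounds of boosting explain almost none of it. The constants make these constructions effective only for large $k$. A separate example gives $\Gamma_{k,2}\ge1/2$, which exceeds the bound of [12] for every $k\ge2$.

Section 2 fixes the setting. Section 3 constructs the hard datasets. Section 4 proves the upper bounds and identifies a case in which the bound of [12] is exact. Section 5 lists what remains open.

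## 2 Background

A dataset consists of $n$ points $(\mathbf x_i,y_i)\in\mathbb R^d\times[-1,1]$. Repetitions are allowed and are counted with multiplicity. A **box** $B$ is a product of $d$ possibly unbounded intervals, and $q_B$ is its indicator. A **$k$-rule ensemble** is a function $f=\sum_{j=1}^k\beta_jq_{B_j}$ with real weights. We write $[m]=\{1,\dots,m\}$.

### 2.1 Risk and Score

We identify functions with their values on the data and put $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. The fraction of the data in a set $B$ is $\mu(B)$. The **risk** of $f$ is $R(f)=\|y-f\|^2$, and $f_k^*$ is a $k$-rule ensemble of least risk.

The **score** of a collection $A$ of data points is
$$\gamma(A)=\frac1{|A|}\Big(\sum_{i\in A}y_i\Big)^2,\qquad\gamma(\emptyset)=0.$$
The score of a region is the score of the data in it. The bound $|y_i|\le1$ and the Cauchy–Schwarz inequality give
$$\gamma(A)\le\Big|\sum_{i\in A}y_i\Big|,\qquad \gamma(A\cup A')\le\gamma(A)+\gamma(A')\quad\text{for disjoint }A,A'.\tag{1}$$

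### 2.2 Boosting and Its Approximation Gap

Boosting starts from $f_0=0$ and produces models $f_s$ with residuals $r_s=y-f_s$. We consider three variants from [12].

- **Idealized boosting**, or forward selection, adds the box that gives the least risk after all weights are refitted.
- **Corrective gradient boosting** adds a box maximizing $\langle r_s,q_B\rangle^2/\mu(B)$ and refits all weights.
- **Stepwise gradient boosting** uses the same objective and fits only the new weight.

Each variant satisfies
$$\langle r_s,q_B\rangle^2\le\big(R(f_s)-R(f_{s+1})\big)\,\mu(B)\qquad\text{for every box }B.\tag{2}$$
All results except Theorem 3 hold for each of the three variants.

Let $\Gamma_{k,d}$ be the supremum of $R(f_k)-R(f_k^*)$ over all datasets in dimension $d$ and all ways of breaking ties. It is nondecreasing in $d$, and we put $\Gamma_k=\sup_d\Gamma_{k,d}\le1$. Some normalization of the targets is necessary, because the gap scales quadratically with them. In this notation, the construction of [12] gives $\Gamma_{k,1}\ge1/2-1/(4k-2)$.

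Since $R(0)-R(f_k^*)\le1$, a gap of $1-\epsilon$ also means that boosting achieves at most an $\epsilon$ fraction of the optimal risk reduction.

## 3 Lower Bounds on the Risk Gap

We construct targets that few rules represent exactly, but on which no single rule is useful. Call a dataset of $n$ points **$(k,\delta)$-hidden** if its labels are $\pm1$, some $k$-rule ensemble has risk zero on it, and every box has score at most $\delta n$.

Hiddenness directly controls only the first round. To control the later rounds, we append an alternating sequence modeled on that of [12].

**Lemma 1.** *Suppose that there is a $(k,\delta)$-hidden dataset in $\mathbb R^d$. Then for every $t\ge1$ there is a dataset in $\mathbb R^d$ with labels $\pm1$ on which, however ties are broken,*
$$R(f_t)-R(f_k^*)\ge1-18t\delta.$$

*Proof.* Let $D$ be the hidden dataset and $n$ its size. Decrease $\delta$ until $\delta n$ is the largest score of a box, so that $\delta$ is a positive rational number. Replicating all points equally preserves $\delta$. We may therefore assume that $c=3\delta n/t$ is an integer.

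Choose $z_1,\dots,z_{2t}$ on a line parallel to the first axis, with decreasing first coordinates that exceed all first coordinates in $D$. At $z_i$, add $M_i=c(2t+1-i)$ points with label $(-1)^i$.

We claim that after $s\le t$ rounds the selected rules span the same space as the indicators of $z_1,\dots,z_s$, and that $f_s$ equals $y$ at these locations and zero elsewhere. Assume this for some $s<t$. Given a box, let $A$ consist of its data points other than those at $z_1,\dots,z_s$. Idealized boosting maximizes $\gamma(A)$. Gradient boosting maximizes the same expression with the already fitted points of the box added to the denominator. There are three cases.

1. If $A\subseteq D$, then $\gamma(A)\le\delta n=ct/3<M_{s+1}$.
2. If $A$ has only added points, they form a run $z_i,\dots,z_j$ with $i>s$. The $M_i$ decrease strictly and the signs alternate. Hence (1) gives $\gamma(A)\le M_{s+1}$, with equality exactly when $i=j=s+1$.
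3. If $A$ has points of both kinds, its run extends to $z_{2t}$. The label sum of this run has absolute value at most $c\lceil(2t-s)/2\rceil$. Since $\lfloor(2t-s)/2\rfloor\ge t/2$, (1) gives
$$\gamma(A)\le c\lceil(2t-s)/2\rceil+ct/3<c(2t-s)=M_{s+1}.$$

So in the selected box, $A$ consists exactly of the points at $z_{s+1}$. Under the gradient objective, that box contains no other data. This proves the claim.

We added $Q=ct(2t+1)\le9t\delta n$ points, and the claim gives $R(f_t)\ge n/(n+Q)$. Intersect the $k$ boxes that represent $D$ with a half-space that contains $D$ and excludes the $z_i$. The resulting ensemble has risk $Q/(n+Q)$. The gap is therefore at least $(n-Q)/(n+Q)\ge1-2Q/n$. □

### 3.1 Many Input Variables

Our first hidden dataset consists of two adjacent level sets of a random additive function. Sherstov [10] uses Fourier analysis to show that level sets of suitable subset sums are exponentially hard to distinguish. The next lemma adapts that idea to boxes in a grid.

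**Lemma 2.** *Let $L=2$ and $\kappa=3/4$, or let $L\ge16$ be an integer and $\kappa=4/\sqrt L$. For every $d\ge1$ there is a $\big(1+d(L-1),\,18d^2\kappa^{d/2-1}\big)$-hidden dataset in $\mathbb R^d$.*

*Proof.* Put $K=d/\kappa$ and $W=\lceil K\kappa^{-d/2}\rceil$. Draw $a_{i,v}$, for $i\in[d]$ and $v\in[L]$, independently and uniformly from $\{0,\dots,W-1\}$. Write $e(\theta)=\exp(2\pi\mathrm i\theta)$ and define
$$A_i(\theta)=\frac1L\max_I\Big|\sum_{v\in I}e(\theta a_{i,v})\Big|\le1,\qquad \chi(\theta)=\big|\mathbf E\,e(\theta a_{1,1})\big|,$$
where $I$ ranges over the intervals in $[L]$. Summing a geometric series gives $\chi(\theta)\le1/(2W|\theta|)$ for $0<|\theta|\le1/2$.

We first show that $\mathbf EA_i\le\kappa+\chi$. For $L=2$, let $Z=|e(\theta a_{i,1})+e(\theta a_{i,2})|$. The inequality follows from $2A_i=\max(1,Z)\le1+Z^2/4$ and $\mathbf EZ^2=2+2\chi^2$. For $L\ge16$, Doob's $L^2$ maximal inequality bounds the expected largest modulus of a centered partial sum by $2\sqrt L$. An interval sum is a difference of two such sums plus a mean of modulus at most $L\chi$, so the inequality follows again.

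For $K/W<|\theta|\le1/2$ we have $\chi\le\kappa/(2d)$, and independence gives $\mathbf E\prod_iA_i\le\sqrt e\,\kappa^d$. Consequently,
$$J=\int_{-1/2}^{1/2}2\pi|\theta|\prod_iA_i(\theta)\,d\theta$$
has expectation at most $2\pi(K/W)^2+\frac\pi2\sqrt e\,\kappa^d\le9\kappa^d$. Fix an outcome with $J\le9\kappa^d$.

Let $S(\mathbf x)=\sum_ia_{i,x_i}$ on $[L]^d$. Some value $T$ is taken at least $L^d/(dW)$ times. The dataset consists of the points with $S=T$, labeled $+1$, and those with $S=T+1$, labeled $-1$. Thus $n\ge L^d/(dW)$. The labels equal $1-2(S-T)$, which needs one constant rule and $L-1$ rules per coordinate.

The label sum in a box whose sides meet $[L]$ in $I_1,\dots,I_d$ equals
$$\int_{-1/2}^{1/2}e(-\theta T)\big(1-e(-\theta)\big)\prod_i\sum_{v\in I_i}e(\theta a_{i,v})\,d\theta.$$
Its absolute value is at most $L^dJ\le9\kappa^ddWn\le18d^2\kappa^{d/2-1}n$. Now apply (1). □

### 3.2 Two Input Variables

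The planar construction is deterministic and has two ingredients. The first is a small matrix whose entries cancel along every row, column and block. After one entry of exponentially small relative weight is deleted, its signs can be represented by rules for the rows, columns and blocks. This uses the familiar fact that small $0/1$ linear systems can force exponentially large solutions (see [2]).

**Lemma 3.** *For every $\tau\ge2$ there is a $4\tau\times4\tau$ integer matrix $\nu(a,b)$, with its columns $a$ divided into $\tau$ groups and its rows $b$ into two groups, that has the following properties. A block is the product of a column group and a row group.*

1. *Every column, row and block has sum zero.*
2. *The total weight is $\sum|\nu(a,b)|=8(2^\tau-1)$.*
3. *There are an entry $(a_0,b_0)$ of absolute value $1$, functions $g(a)$ and $h(b)$, and a function $c(a,b)$ constant on blocks, such that*
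$$g(a)+h(b)+c(a,b)=\operatorname{sign}\nu(a,b)$$
*at every nonzero entry other than $(a_0,b_0)$.*

*Proof.* Index both the columns and the rows by $(i,j)\in\{0,\dots,\tau-1\}\times\mathbb Z_4$. For $\omega\in\mathbb R^\tau$, let row $(i,j)$ of $\nu_\omega$ contain $\omega_i$ in column $(i,j)$, $-\omega_i$ in column $(i,j+1)$, and zeros elsewhere. These positions form $\tau$ disjoint cycles of length eight. So the matrices $\nu_\omega$ are exactly those that are supported on these positions and have zero row and column sums.

Group the rows by the parity of $j$. Put columns $(i,0)$ and $(i,2)$ in group $i+1\bmod\tau$, column $(i,1)$ in group $i$, and column $(i,3)$ in group $0$. Column $(i,j)$ sums to $(-1)^j\omega_i$ over the even rows and to the negative of this over the odd rows. For $i\ge1$, the two blocks of column group $i$ therefore have sums $\pm(2\omega_{i-1}-\omega_i)$.

Take $\nu=\nu_\omega$ with $\omega_i=2^i$. These block sums vanish, and those of group $0$ vanish because the row sums do. This proves Properties 1 and 2.

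Choose $(a_0,b_0)$ on cycle $0$. A matrix that is supported on the other $8\tau-1$ positions and has Property 1 is some $\nu_\omega$ with $\omega_0=0$ and $\omega_i=2\omega_{i-1}$. It is therefore zero. Hence the linear map from $(g,h,c)$ to the values of $g+h+c$ at these positions has an injective adjoint. The map is surjective, which proves Property 3. □

The second ingredient replaces each matrix entry by a pattern in which every horizontal or vertical line has bounded score. It is built from alternating paths, known as lightning bolts in the theory of approximation by sums of univariate functions [8].

**Lemma 4.** *Let $w\ge1$ be an integer and $m(v)=\max(0,w-|v|)$. For each $\sigma=\pm1$ there is a dataset $\Pi_\sigma$ of $(2w+1)w^2$ points $(\xi,\eta)\in\{-2w,\dots,2w\}^2$, with labels $\pm1$, such that:*

1. *The label of $(\xi,\eta)$ is $(2w+1)\sigma+2\xi-2\eta$.*
2. *For every integer $v$, each of the lines $\xi=v$ and $\eta=v$ has label sum $\sigma m(v)$ and score at most $2$.*
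3. *Every box has score at most $w^2$.*

*Proof.* Let $Z_v$ consist of the points $(v-j,v+w-j)$ for $0\le j\le w$, labeled $+1$, and the points $(v-j-1,v+w-j)$ for $0\le j<w$, labeled $-1$. Let $\Pi_{+1}$ contain $m(v)$ copies of $Z_v$ for each integer $v$. There are $\sum_vm(v)=w^2$ copies in total, and Property 1 follows by substitution.

The points of $Z_v$ form a chain in the coordinatewise order, with alternating labels. A box meets this chain in consecutive points, whose label sum has absolute value at most $1$. Property 3 follows from (1).

The label sum of $Z_v$ is $1$ on the lines $\xi=v$ and $\eta=v$, and $0$ on all other horizontal and vertical lines. This gives the sums in Property 2. The line $\xi=v$ meets each of $Z_v,\dots,Z_{v+w}$, and the line $\eta=v$ meets each of $Z_{v-w},\dots,Z_v$. Since $m$ is $1$-Lipschitz and at most $w$, each of these lines contains at least $m(v)+(m(v)-1)+\dots+1\ge m(v)^2/2$ points. Its score is therefore at most $2$.

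To obtain $\Pi_{-1}$, exchange the coordinates and negate the labels. □

We now combine the ingredients, ordering the coordinates so that most of every rectangle cancels.

**Lemma 5.** *For every integer $w\ge2$ and $\tau=\lceil11\log_2w\rceil$, there is a $(42\tau w^6,\,49w^{-11})$-hidden dataset in $\mathbb R^2$.*

*Proof.* Take $\nu$ from Lemma 3 and let $\Omega=8(2^\tau-1)$ be its total weight. The positions on the first axis are the tuples
$$(p,G,\rho,\xi,a),\qquad p\in[w^3],\quad G\text{ a column group},\quad\rho\in[w^2],\quad\xi\in\{-2w,\dots,2w\},\quad a\in G,$$
in lexicographic order. The second axis has the analogous positions $(p',G',\rho',\eta,b)$, where $G'$ is a row group and $b\in G'$.

For each nonzero entry $(a,b)$ and each choice of $p,\rho,p',\rho'$, place $|\nu(a,b)|$ copies of $\Pi_{\operatorname{sign}\nu(a,b)}$ in the coordinates $(\xi,\eta)$. Call the result $\widetilde D$. It has $\Omega N$ points, where $N=w^{12}(2w+1)$. Delete the $N$ points that come from $(a_0,b_0)$ to obtain a dataset $D$ of size $n=(\Omega-1)N$.

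*Representation.* By Lemmas 3 and 4, the labels of $D$ equal
$$\big[(2w+1)g(a)+2\xi\big]+\big[(2w+1)h(b)-2\eta\big]+(2w+1)c(a,b).$$
Each bracket needs one rule per position on its axis, that is, $4\tau w^5(4w+1)\le20\tau w^6$ rules. The last term needs one rectangle for each $(p,G,p',G')$, that is, $2\tau w^6$ rules.

*Cancellation.* On either axis, call the set of positions with a given first entry a *band*. Fixing the first three entries gives a *period*, and fixing the first four gives a *bundle*. All these sets are intervals. The following facts hold in $\widetilde D$, and also hold with the axes exchanged.

- **(Z1)** The product of a position and a band has label sum $w^2m(\xi)\sum_b\nu(a,b)=0$.
- **(Z2)** The product of a bundle and a period has label sum $m(\xi)\sum_{a\in G,\,b\in G'}\nu(a,b)=0$.

Consider any rectangle. Each of its sides consists of complete bands and at most two further intervals, each within one band. By (Z1), the rectangle consists of a part with label sum zero and at most four *corners* $I\times J$, where each of $I$ and $J$ lies within one band.

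For a corner, write $I=I_1\cup I_2\cup I_3$. Here $I_1$ is the union of the complete periods in $I$, $I_2$ is the union of the remaining complete bundles, and $I_3$ is the rest. The set $I_3$ meets at most two bundles, and $I_2\cup I_3$ meets at most two periods. Split $J$ in the same way.

By (Z2), the sets $I_1\times J_1$, $I_2\times J_1$ and $I_1\times J_2$ have label sum zero. In the rest of the corner, consider the points that come from one entry $(a,b)$.

- In $I_3\times J_1$, they form at most $2w^2|\nu(a,b)|$ complete lines of pattern copies. Each line has score at most $2$.
- The same holds in $I_1\times J_3$.
- In $(I_2\cup I_3)\times(J_2\cup J_3)$, they form at most $4|\nu(a,b)|$ intersections of a pattern copy with a box. Each has score at most $w^2$.

These scores add up to at most $12w^2|\nu(a,b)|$. Over all entries and the four corners, they add up to at most $48w^2\Omega$. Passing to $D$ only removes the terms of $(a_0,b_0)$ from this sum.

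The remaining part of the rectangle has label sum zero in $\widetilde D$. In $D$, its label sum therefore has absolute value at most $N$. By (1), the score of the rectangle in $D$, divided by $n$, is at most
$$\frac{48w^2\Omega+N}{(\Omega-1)N}\le\frac{96w^2}{2w^{13}}+2^{-\tau}\le49w^{-11}.\qquad\square$$

A much smaller example covers all values of $k$.

**Lemma 6.** *For every $k\ge2$, we have $\Gamma_{k,2}\ge1/2$.*

*Proof.* Give $z_i=(2k-2-i,0)$ the label $(-1)^{i-1}(1-i\Delta)$ for $1\le i\le2k-2$. Add the two points $(0,\pm1)$, each with label $1-(2k-1)\Delta$. A constant rule and one rule for each of the $k-1$ negative points show that $R(f_k^*)\to0$ as $\Delta\to0$.

We show that, for small $\Delta>0$, the first $k$ rounds fit $z_1,\dots,z_k$ in turn. As in Lemma 1, it suffices to compare the scores of the sets $A$ of unfitted points in a box after $s<k$ rounds. The origin $z_{2k-2}$ is still unfitted.

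First take $\Delta=0$. If $|A|\ge2$ and $A$ contains one of $(0,\pm1)$, then its points on the first axis form a run ending at the origin. This run has sum $0$ or $-1$. So the label sum of any $A$ has absolute value at most $1$, unless $A$ consists of both extra points and a nonempty run of even length, in which case the sum is $2$. Hence $\gamma(A)\le1$, with equality only for singletons and for $\{z_{2k-3},z_{2k-2},(0,1),(0,-1)\}$.

For small $\Delta>0$ only these sets compete. The four-point set has score $(1-(2k-\frac32)\Delta)^2$, and $s+1\le2k-2$. So $\{z_{s+1}\}$ has the strictly largest score. Thus $k$ of the $2k$ points remain unfitted, and $R(f_k)\to1/2$. □

### 3.3 The Resulting Bounds

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k,d\ge2$:*

- *(a) $\Gamma_k\ge1-500k^3(3/4)^{k/2}$;*
- *(b) $\Gamma_{k,2}\ge\max\{1/2,\ 1-Ck^{-5/6}(\log k)^{11/6}\}$;*
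- *(c) $\Gamma_{k,d}\ge1-(1+k/d)^{-cd}$.*

*Proof.* (a) Apply Lemmas 1 and 2 with $L=2$ in dimension $k-1$. For every $t$, they give a dataset with
$$R(f_t)-R(f_k^*)\ge1-324\,tk^2(3/4)^{(k-3)/2}\ge1-500\,tk^2(3/4)^{k/2}.\tag{3}$$
Take $t=k$.

(b) For large $k$, choose the largest $w$ with $42\lceil11\log_2w\rceil w^6\le k$. Then $w=\Theta((k/\log k)^{1/6})$, and Lemmas 1 and 5 give $1-\Gamma_{k,2}\le18\cdot49\,kw^{-11}$. This has the stated order. Increasing $C$ covers the remaining values of $k$, and Lemma 6 gives the bound $1/2$.

(c) Put $E(k,d)=d\ln(1+k/d)\le k$. We need $1-\Gamma_{k,d}\le e^{-cE(k,d)}$. Fix an integer $d_0$ such that $648d^3\le256^{d/16-5/4}$ for all $d\ge d_0$.

Suppose first that $d\ge d_0$ and $k\ge256d$. Apply Lemmas 1 and 2 with $L=\lfloor k/d\rfloor$. Since $\kappa\le L^{-1/4}$, $k\le2dL$ and $1+k/d\le L^2$, we obtain
$$1-\Gamma_{k,d}\le648d^3L^{5/4-d/8}\le L^{-d/16}\le e^{-E(k,d)/32}.$$

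Three cases remain. If $k<256d_0$, then $E(k,d)$ is bounded and Lemma 6 suffices. If $d<d_0$, then $E(k,d)\le d_0\ln(1+k)$ and part (b) suffices. Finally, if $k\ge256d_0$ and $d>k/256$, apply the first case in dimension $d'=\lfloor k/256\rfloor$ and use $E(k,d')\ge k/512\ge E(k,d)/512$. □

Inequality (3) also applies when boosting is given more rules than its competitor. Since $2^{1/5}\sqrt{3/4}<1$, the worst-case gap tends to $1$ even when boosting may run for $\lfloor2^{k/5}\rfloor$ rounds.

## 4 Upper Bounds on the Risk Gap

We now show that each part of Theorem 1 has the right order, in the sense stated in the introduction. Throughout this section, we write
$$\epsilon=1-R(f_k)+R(f_k^*)\in[0,1],\qquad\Lambda=R(0)-R(f_k).$$
Then $\epsilon=(1-R(0))+\Lambda+R(f_k^*)$ is a sum of three nonnegative terms. We bound it from below.

### 4.1 Arbitrary Datasets

The first bound uses only the fact that intersections of boxes are boxes.

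**Lemma 7.** *Every dataset satisfies $\epsilon\ge\frac34\,4^{-k}$.*

*Proof.* Let $B_1,\dots,B_k$ be the boxes of $f_k^*$. For $T\subseteq[k]$, put $B_T=\bigcap_{j\in T}B_j$, with $B_\emptyset=\mathbb R^d$. Let $C_S$ be the set of points lying in exactly the boxes indexed by $S$. Let $\bar y_S$ be its mean label, or zero if it contains no data.

Since $f_k^*$ is constant on each $C_S$, we have $R(0)-R(f_k^*)\le\sum_S\mu(C_S)\bar y_S^2$. As $|\bar y_S|\le1$, it follows that
$$\sum_S\mu(C_S)(1-|\bar y_S|)\le\epsilon-\Lambda,$$
and all terms of this sum are nonnegative. Inclusion–exclusion and (2) with $s=0$ give
$$\mu(C_S)|\bar y_S|\le\sum_{T\supseteq S}|\langle y,q_{B_T}\rangle|\le\sum_{T\supseteq S}\sqrt{\Lambda\mu(B_T)}.$$
For any $U\subseteq[k]$, summing over $S\supseteq U$ yields
$$\mu(B_U)\le\epsilon-\Lambda+\sum_{T\supseteq U}2^{|T|-|U|}\sqrt{\Lambda\mu(B_T)}.$$

Choose $U$ to maximize $a=2^{|U|-k}\sqrt{\mu(B_U)}$, and put $j=k-|U|$. Comparison with the empty set shows that $a\ge2^{-k}$. The last sum has $2^j$ terms, each at most $2^ja\sqrt\Lambda$. Dividing by $4^j$ gives
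$$a^2\le\epsilon-\Lambda+a\sqrt\Lambda\le\epsilon+a^2/4.\qquad\square$$

For bounds that depend on $d$, we use the variation norm, a standard tool in greedy approximation [3]:
$$\|u\|_{\rm var}=\inf\Big\{\sum_B|c_B|\sqrt{\mu(B)}\;:\;u=\sum_Bc_Bq_B\text{ on the data}\Big\}.$$

**Lemma 8.** *If $R(u)\le R(f_k^*)$, then $\epsilon\ge\big(3+\|u\|_{\rm var}/\sqrt k\big)^{-2}$.*

*Proof.* Some round $s+1\le k$ reduces the risk by at most $\Lambda/k$. By (2), we have $|\langle r_s,v\rangle|\le\sqrt{\Lambda/k}\,\|v\|_{\rm var}$ for every $v$.

If all weights are refitted, then $\langle r_s,f_s\rangle=0$. Under stepwise updates, adding the rule $\beta q_B$ reduces the risk by $\beta^2\mu(B)$. Cauchy–Schwarz then gives $\|f_s\|_{\rm var}\le\sqrt{k\Lambda}$. In both cases $|\langle r_s,f_s\rangle|\le\Lambda\le\epsilon$.

Since $\|r_s\|\le1$ and $R(u)\le\epsilon$, we obtain
$$1-\epsilon\le\|r_s\|^2=\langle r_s,y-u\rangle+\langle r_s,u\rangle-\langle r_s,f_s\rangle\le\sqrt\epsilon+\sqrt{\epsilon/k}\,\|u\|_{\rm var}+\epsilon.$$
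The claim follows from $\epsilon\le\sqrt\epsilon$. □

It remains to find a comparison function of small norm. We use the partition of Overmars and Yap [9], whose construction we include. On each of its cells the optimal model is additive. Because the targets are bounded, we can then compress the ranges of the additive components without increasing the risk.

**Lemma 9.** *We have $\|f_k^*\|_{\rm var}^2\le2^d\binom{k+d}d$. Moreover, there is a function $u$ with $R(u)\le R(f_k^*)$ and*
$$\|u\|_{\rm var}^2\le C_d\,k^{\,d-\lfloor d/2\rfloor/6},$$
*where $C_d$ depends only on $d$.*

*Proof.* Write $f=f_k^*$. Without changing $f$ on the data, move the faces of its boxes so that the $2k$ endpoints on each axis are finite, distinct and different from all data coordinates.

The endpoints on the first axis cut space into slabs numbered $0,\dots,2k$. Slab $j$ meets at most $\min(j,2k-j)$ boxes. By induction on $d$, starting with one part for $d=0$, space has a partition into at most
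$$2\sum_{j=0}^k2^{d-1}\binom{j+d-1}{d-1}=2^d\binom{k+d}d$$
boxes on which $f$ is constant. Since $f$ is an orthogonal projection of $y$, we have $\|f\|\le1$. Cauchy–Schwarz gives the first claim.

*Partition.* Put $\ell=\lceil\sqrt{2k+1}\rceil$. Start with the single cell $\mathbb R^d$ and process the axes $i=1,\dots,d$ in order. Cut every current cell at every $\ell$-th endpoint on axis $i$. Also cut it at both axis-$i$ endpoints of every box that has an endpoint in the interior of one of the cell's first $i-1$ sides.

Each processed side has fewer than $\ell$ endpoints in its interior. So step $i$ divides a cell into at most $\ell+2(i-1)\ell\le2d\ell$ parts, and there are at most $(2d\ell)^d$ final cells.

In a final cell $C$, each box has endpoints in the interior of at most one side. Its indicator on $C$ therefore depends on at most one coordinate. Hence on $C$ we can write
$$f=g(a)-h(b).$$
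Here $a$ ranges over at most $n_1=\ell^{\lceil d/2\rceil}$ disjoint boxes in the first $\lceil d/2\rceil$ coordinates, and $b$ ranges over at most $n_2=\ell^{\lfloor d/2\rfloor}$ disjoint boxes in the other coordinates.

*Compression.* Put $w=n_2^{1/3}$. Call an integer $j$ *popular* if $h(b)\in[j,j+1)$ for more than $n_2/w$ values of $b$. There are at most $w$ popular integers. Let $U$ be the union of the intervals $[j-2,j+3]$ over all popular $j$, and let $\varphi(v)$ be the length of $U\cap(-\infty,v]$. The function $\varphi$ is nondecreasing and $1$-Lipschitz, with values in $[0,5w]$.

It follows that $u_0=\varphi(g(a))-\varphi(h(b))$ lies between $0$ and $f$. It equals $f$ whenever $|f|\le2$ and $\lfloor h(b)\rfloor$ is popular. On $C$, define $u=f$ where $|f|\le2$, and $u=u_0$ elsewhere. Where $|f|>2$ we have $|f-y|\ge1\ge|y|$, so convexity gives $|u-y|\le|f-y|$. Thus $R(u)\le R(f)$.

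For each $a$, the interval $[g(a)-2,g(a)+2]$ meets at most five intervals $[j,j+1)$. So $u-u_0$ is nonzero on at most $5n_1n_2/w$ of the boxes $a\times b$, and it has absolute value at most $2$. Apply Cauchy–Schwarz separately to $\varphi\circ g$, $\varphi\circ h$ and $u-u_0$ to obtain
$$\|uq_C\|_{\rm var}\le\Big(5w\sqrt{n_1}+5w\sqrt{n_2}+2\sqrt{5n_1n_2/w}\Big)\sqrt{\mu(C)}\le15\,n_1^{1/2}n_2^{1/3}\sqrt{\mu(C)}.$$
Summing over the cells and applying Cauchy–Schwarz once more gives $\|u\|_{\rm var}^2\le225(2d\ell)^d\ell^{\,d-\lfloor d/2\rfloor/3}$. Since $\ell=O(\sqrt k)$, this is the second claim. □

**Theorem 2.** *There are constants $c_d>0$, depending only on $d$, such that for all $k,d\ge2$:*

- *(a) $\Gamma_k\le1-\frac34\,4^{-k}$;*
- *(b) $\Gamma_{k,d}\le1-c_d\,k^{\,1-d+\lfloor d/2\rfloor/6}$, and in particular $\Gamma_{k,2}\le1-c_2k^{-5/6}$;*
- *(c) $\Gamma_{k,d}\le1-(1+k/d)^{-6d}$.*

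*Proof.* Part (a) is Lemma 7, and part (b) follows from Lemmas 8 and 9.

For (c), put $X=(1+k/d)^d$. If $d\ge k$, then $X\ge2^k$ and part (a) suffices. If $d\le k$, then $X\ge2^d\ge4$ and
$$\|f_k^*\|_{\rm var}^2\le2^d\binom{k+d}d\le(2e)^dX\le X^4.$$
Lemma 8 with $u=f_k^*$ gives $\epsilon\ge(3+X^2)^{-2}\ge X^{-6}$. □

### 4.2 Noise-Free Data with One Input Variable

The datasets of [12] are one-dimensional and become noise-free in the limit. For one-dimensional noise-free data, their bound is exact. The key point is that forward selection cuts only at endpoints of the true rules, much as binary segmentation cuts a noise-free signal only at its change points [11].

**Theorem 3.** *If $d=1$ and $R(f_k^*)=0$, then idealized boosting satisfies*
$$R(f_k)\le\Big(\frac12-\frac1{4k-2}\Big)R(0).$$
*Equality holds for $2k-1$ points with alternating labels $\pm1$ when ties are broken from the left.*

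*Proof.* Put the endpoints of $f_k^*$ in general position, as in Lemma 9. They determine $m\le2k-1$ bounded intervals that contain data, and $y$ vanishes outside these intervals. Let $h_1,\dots,h_m$ be their indicators, normalized to unit norm. Let $H$ be their span and $P_H$ the orthogonal projection onto $H$.

Suppose that the first $s$ selected rules span an $s$-dimensional subspace of $H$, with orthogonal projection $P$, and that $r=r_s\ne0$. Then $r\in H$. Put $\psi(v)=\|v\|^2-\|Pv\|^2$. Let $q$ be the next selected rule and $\lambda>0$ the risk reduction it achieves. Every interval indicator $v$ satisfies
$$\langle r,v\rangle^2\le\lambda\psi(v),\tag{4}$$
with equality for $v=q$.

We claim that $q\in H$. Draw $\theta$ uniformly from $(0,1)$ and let $\tilde q$ be the indicator of $\{P_Hq>\theta\}$. On the data, these sets are nested intervals, possibly empty. We have $\mathbf E\tilde q=P_Hq$ and $\mathbf E\|\tilde q\|^2\le\|q\|^2$. Jensen's inequality gives $\mathbf E\|P\tilde q\|^2\ge\|Pq\|^2$. Therefore
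$$\lambda\psi(q)=\big(\mathbf E\langle r,\tilde q\rangle\big)^2\le\lambda\Big(\mathbf E\sqrt{\psi(\tilde q)}\Big)^2\le\lambda\,\mathbf E\psi(\tilde q)\le\lambda\psi(q).$$

Equality holds throughout. So $\psi(\tilde q)$ and $P\tilde q$ are almost surely constant, and $\mathbf E\|\tilde q\|^2=\|q\|^2$. In particular, $\|\tilde q\|$ is almost surely constant. Because the sets are nested, $\tilde q$ almost surely equals its mean $P_Hq$. Thus $\|P_Hq\|=\|q\|$, which proves the claim.

Applying (4) to each $h_i$ gives
$$R(f_s)=\sum_i\langle r,h_i\rangle^2\le\lambda\sum_i\big(1-\|Ph_i\|^2\big)=\lambda(m-s).$$
By induction, $R(f_{s+1})\le\big(1-\frac1{2k-1-s}\big)R(f_s)$ until the risk is zero. The product of these factors over $s<k$ is $(k-1)/(2k-1)$, as required.

The alternating dataset is represented exactly by $k$ rules. Every run of its points has label sum $0$ or $\pm1$, so fitting the leftmost unfitted point is always optimal. After $k$ rounds, $k-1$ of the $2k-1$ points remain unfitted. □

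## 5 Conclusion

For bounded targets, the worst-case gap between $k$ boosted rules and $k$ optimal rules is $1-2^{-\Theta(k)}$. It already tends to $1$ with two input variables, at the rate $k^{-5/6}$ up to logarithms. The value $1/2-1/(4k-2)$ is exact for forward selection on noise-free univariate data, but it is exceeded in the plane for every $k\ge2$.

We have not determined the base of the exponential, which lies between $1/4$ and $\sqrt3/2$. The logarithmic factor in the plane, the exact exponent for fixed $d\ge3$, and the exact gap for noisy univariate data also remain open. Our asymptotic examples are large and rely on precise cancellation between rules, so they leave open how large the gap typically is on real data.
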